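# Proper Learning of Probabilistic Deterministic Finite Automata in the Prefix Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Gavaldà introduced the supremum distance on prefixes in order to tell apart the states of a Probabilistic Deterministic Finite Automaton (PDFA). We ask what can be learned when this distance measures the error of the hypothesis. We show that PDFA then become properly learnable in polynomial time, with no distinguishability assumption. From $\tilde O(1/\epsilon^2)$ examples, our algorithm finds a PDFA within $\epsilon$ of the target that has no more states than the target. The sample size does not depend on the number of states, the alphabet, or the length of the strings. The algorithm also works for sources that are not PDFA: its output is no larger than any PDFA within $\eta$ of the sample, and its own error is $O(\eta\log^3(1/\eta))$. In contrast, error $c\eta$ with $c<2$ is NP-hard to achieve, even with polynomially more states.

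## 1 Introduction

### 1.1 Context

Learning PDFA in the Kullback–Leibler (KL) divergence is at least as hard as learning noisy parities [11]. Positive results therefore assume that any two states of the target generate distributions at distance at least $\mu$, and use a sample polynomial in $1/\mu$. Ron *et al.* [17] took this approach for acyclic targets, Clark and Thollard [9] for general ones, and Palmer and Goldberg [15] for the $L_1$ distance. It has since been carried over to data streams [3, 4]. Balle *et al.* [2] showed that the dependence on $\mu$ is unavoidable for a class of algorithms that includes the usual state-merging ones.

Castro and Gavaldà [8] proposed to compare states by the probabilities they give to prefixes. Their algorithm is not told $\mu$, and it runs on whatever sample is available. Its guarantee, however, begins only when the sample size passes a threshold that depends on $\mu$. It says nothing about smaller samples, or about data that do not come from a PDFA, such as the web log in their experiments.

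This suggests a question. *Given any sample from any source, can states be merged so that all prefix probabilities are approximately preserved, and so that the result is no larger than any PDFA that fits the data?*

Accuracy alone is easy. De la Higuera and Oncina [10] showed that PDFA are PAC-learnable in the $L_\infty$ distance, and in distances of this kind the prefix tree of the sample is already a good hypothesis. The difficulty is to be accurate and small at once, and related problems are often intractable. The smallest DFA consistent with a labelled sample is NP-hard to approximate within any polynomial [16], and training probabilistic automata of a given size is hard too [1].

The closest positive results are those of Trakhtenbrot and Barzdin [19] on complete samples, and of Câmpeanu *et al.* [6] on cover automata. Both compare residual languages exactly, up to a length bound. For PDFA, Carrasco *et al.* [7] obtain minimal quotients when the similarity of next-symbol distributions is an equivalence relation. Weiss *et al.* [20] allow a numerical tolerance, which is not transitive, but do not compare the size of their output with the optimum. We know of no earlier polynomial-time learner that guarantees both small error and the target's number of states for all PDFA, even in $L_\infty$.

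### 1.2 Our Results

We answer the question affirmatively. Let $d$ be the maximum of the $L_\infty$ and prefix distances, which is the distance used in [8]. Given a sample and a tolerance $\eta$, our algorithm returns a PDFA at distance $O(\eta\log^3(1/\eta))$ from the sample. This PDFA has no more states than any PDFA within $\eta$ of the sample (Theorem 9). The algorithm is deterministic and runs in polynomial time.

It follows that PDFA are properly PAC-learnable in $d$ from $O(\epsilon^{-2}\log^6(1/\epsilon)\log(1/\delta))$ examples (Theorem 10). Up to the logarithms, this many examples are needed to estimate the bias of one coin. The bound involves none of the usual parameters: the number of states $n$, the alphabet size, the expected length, and $\mu$. Given the sample, the learner needs only the confidence $\delta$. We also obtain an agnostic version, and proper learning in $L_p$ for each fixed $p>1$. Theorem 11 shows that some loss in accuracy is necessary unless P = NP.

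Merging all states that look alike does not achieve this. Consider the uniform distribution on $\{a^j: 0\le j<m\}$, with $m$ even. Its first two states are at distance $1/m$, and merging them leaves a single state. A one-state PDFA gives the prefixes $a^{m/2}$ and $a^m$ probabilities of the form $r$ and $r^2$, whereas the true values are $1/2$ and $0$. Its error therefore exceeds $1/8$. The small error of a merge is paid each time a string passes through it.

Our algorithm merges a node only into a node whose weight is larger by a fixed ratio. The errors along a string then form a geometric series. This rule would fail to merge similar nodes of nearly equal weight, so we first perturb the weights. The main step of the proof shows that a very small perturbation removes every tie that matters.

Several tools are borrowed. We split the prefix tree into heavy paths, as in [18]. Geometrically distributed perturbations come from work on graph decomposition [12, 14], and our count of ties resembles the analysis of greedy independent sets in [5].

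The distance $d$ is weaker than $L_1$ and KL, so our results neither contradict [11] nor imply those of [8, 9]. The constants in our bounds are large, and we make no claim about practical performance.

## 2 Preliminaries

Our notation for automata is that of [8]. A PDFA $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0\rangle$ starts in state $q_0$. In state $q$ it draws a symbol $\sigma\in\Sigma\cup\{\xi\}$ with probability $\gamma(q,\sigma)$. It stops if $\sigma=\xi$, and otherwise emits $\sigma$ and moves to $\tau(q,\sigma)$. We require that it stop with probability 1, and we also write $A$ for the resulting distribution on $\Sigma^\star$. The empty string is $\lambda$, and $\hat S$ is the empirical distribution of a multiset $S$.

A *probe* is an element of $\Sigma^\star\cup\Sigma^\star\xi$. For a measure $P$ on $\Sigma^\star$ and $x\in\Sigma^\star$, put $P[x]=P(x\Sigma^\star)$ and $P[x\xi]=P(x)$.

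**Definition 1.** *The distance between distributions $P$ and $P'$ is $d(P,P')=\sup_z|P[z]-P'[z]|$, where $z$ ranges over all probes.*

In the notation of [8], $d=\max\{L_\infty,\mathrm{pref}L_\infty\}$.

If $x\in\Sigma^\star$ and $P[x]>0$, the *residual* $P_x$ is the distribution with $P_x[z]=P[xz]/P[x]$. Two prefixes of positive probability that lead to the same state of a PDFA have the same residual.

**Lemma 2.** *If $P[x]$ and $P'[x]$ are positive, then $d(P_x,P'_x)\le 2\,d(P,P')/P[x]$.*

*Proof.* Use the identity $P[x](P_x[z]-P'_x[z])=(P[xz]-P'[xz])+(P'[x]-P[x])P'_x[z]$. ∎

## 3 Description of the Algorithm

The algorithm, called `Fold`, receives a sample $S$ and a rational $\eta\in(0,1/2]$. Write $D=\hat S$, and let $M$ be one more than the length of the longest string in $S$. We use the following quantities, which depend only on $\eta$:

$$\Delta=\lceil\log_{4/3}(2/\eta^2)\rceil,\qquad B=34\Delta+9,\qquad U=B(\Delta+1),$$

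$$g=\frac1{(\Delta+1)(U+5)},\qquad b=1+g,\qquad \theta=\frac{20\eta}{g}.$$

Note that $g<10^{-4}$ and $\theta=O(\eta\log^3(1/\eta))$. The output $H$ will satisfy two requirements:

1. $H$ has no more states than any PDFA $A$ with $d(A,D)\le\eta$.
2. $d(H,D)\le12\theta$.

If $\theta>1$, any one-state PDFA satisfies both. So assume $\theta\le1$. The algorithm has four stages.

**Stage 1: rays.** The *nodes* are the strings $x\in\Sigma^\star$ with $D[x]\ge\theta$. They form a tree with root $\lambda$. The *level* of a node is $\ell(x)=\lfloor\log_bD[x]\rfloor$. Nodes $x$ and $y$ are *$k$-close* if

$$d(D_x,D_y)\le k\eta\left(\frac1{D[x]}+\frac1{D[y]}\right).$$

An edge from $x$ to $x\sigma$ is *heavy* if $D[x\sigma]>\frac23D[x]$. A node has at most one heavy outgoing edge. The maximal paths of heavy edges, which may be single nodes, therefore partition the tree. We call them *rays*.

**Stage 2: cuts.** Each ray is scanned from its first node, using the test in Figure 1. The scan stops at the first node $v$ for which `Test_Return`$(u,v)$ does not answer "no" for some earlier node $u$ of the ray. If this happens, we fix one such $u$. We call $v$ the *cut node* and $u$ its *return node*, and we say that the cut is *leaky* or *periodic* according to the answer.

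The nodes of the ray before $v$ are *live*. If there is no cut, all its nodes are live. A cut does not affect other rays, so the first node of every ray is live.

> **function** `Test_Return`$(u,v)$  // $v=uw$ with $w\ne\lambda$
>
> **if** $u$ and $v$ are 15-close and $\ell(u)\ge\ell(v)+3$ **then return** "leaky"
>
> **if** some multiple $\rho\in[0,1]$ of $\eta/M$ satisfies $|D[uw^kz]-\rho^kD[uz]|\le3\eta$ for all $k\ge0$ and all probes $z$ **then return** "periodic"
>
> **return** "no"

**Fig. 1.** The test used to cut a ray

Since $D[uw^kz]=0$ for $k\ge M$, the second condition needs checking only for $k\le M$, and only for the polynomially many $z$ that make some term nonzero. Taking $k=M$ and $z=\lambda$ shows that $\rho<1$.

Each ray $R$ now receives a distribution $G_R$. Unless $R$ has a periodic cut, $G_R=D$. For a periodic cut, let $\rho_0=D_u[w]$. Let $\nu_0$ be the restriction of $D_u$ to strings that do not begin with $w$, a measure of mass $1-\rho_0$. We turn it into a measure $\nu$ of mass $1-\rho$:

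- if $\rho\le\rho_0$, we add mass $\rho_0-\rho$ to $\lambda$;
- otherwise, we multiply $\nu_0$ by $(1-\rho)/(1-\rho_0)$.

Define a distribution $\Pi$ by $\Pi(w^ks)=\rho^k\nu(s)$, for $k\ge0$ and $s$ not beginning with $w$. Then $G_R$ is $D$ with its residual at $u$ replaced by $\Pi$. That is, $G_R(us)=D[u]\,\Pi(s)$, and $G_R$ agrees with $D$ outside $u\Sigma^\star$.

**Stage 3: bonuses.** Let $(R,R')$ be an ordered pair of distinct rays. A *match* of $(R,R')$ is a pair of live nodes $x\in R$ and $y\in R'$ such that:

- $x$ and $y$ are 2-close;
- the *offset* $\ell(y)-\ell(x)$ has absolute value at most $U+2$;
- the number of live nodes after $x$ on $R$ is at most the number after $y$ on $R'$.

If $(R,R')$ has a match, we choose one in which $x$ is as early as possible and create one *arc* $R\to R'$. The arc *starts* at this $x$, and its offset $o$ is that of the chosen match.

Each ray receives a *bonus* $J(R)=B\,Z(R)+Y(R)$, with integers $0\le Z(R)\le\Delta$ and $0\le Y(R)\le34\Delta$. Thus $0\le J(R)\le U$. The numbers $Z$ classify the arcs. Writing $o'=o+B(Z(R')-Z(R))$, we call the arc $R\to R'$

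- *decisive* if $o'\ge B$;
- *tied* if $-B\le o'<B$;
- *open* if it is tied and no decisive arc out of $R$ starts at or before its start.

The *margin* of the arc is $o+J(R')-J(R)$. Since $B=34\Delta+9$, a decisive arc has margin at least 9, and every arc that is not tied has margin at least 9 in absolute value. The bonuses are chosen so that **every open arc also has margin at least 9 in absolute value**. Lemma 5 shows how.

**Stage 4: merging.** For a node $x$ of ray $R$, write $J(x)=J(R)$, and let its *priority* be $p(x)=\ell(x)+J(x)$. If a live node $x$ is 15-close to a live node $y$ with $p(y)\ge p(x)+3$, we give $x$ a *pointer* to one such $y$. We also give each leaky cut node a pointer to its return node. Every pointer thus joins 15-close nodes and raises the priority by at least 3.

A live node without a pointer is *kept*. Following pointers from a live node $x$ leads to a kept node $\phi(x)$.

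The kept nodes are the states of a machine $H_0$, whose initial state is $\phi(\lambda)$. For a kept node $x$ on ray $R$, set $\gamma(x,\sigma)=G_R[x\sigma]/G_R[x]$ for $\sigma\in\Sigma\cup\{\xi\}$. For $\sigma\in\Sigma$, set

$$\tau(x,\sigma)=\begin{cases}\phi(x\sigma)&\text{if $x\sigma$ is live,}\\ \phi(u)&\text{if $x\sigma$ is a cut node with return node $u$,}\\ \phi(\lambda)&\text{if $x\sigma$ is not a node.}\end{cases}$$

Finally, we make sure that the machine stops. We multiply all its probabilities by $1-\eta/M$ and add $\eta/M$ to the probability of $\xi$ in each state. The result is $H$.

## 4 Analysis

We begin with requirement (1). The next two lemmas show that one arc carries all the information we need about an ordered pair of rays, however long they are.

**Lemma 3.** *Let $(x,y)$ be a match of $(R,R')$ with offset $o$, and let $xw$ be a live node of $R$. Then $yw$ is a live node of $R'$, the nodes $xw$ and $yw$ are 5-close, and $|\ell(yw)-\ell(xw)-o|\le2$.*

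*Proof.* We first prove the last two claims, assuming that $yw$ is a node. Put $r=D[x]/D[y]$. Since $x$ and $y$ are 2-close, every probe $z$ satisfies

$$|D[xz]-rD[yz]|\le2\eta(1+r).$$

Take $z=w$. Both $D[xw]$ and $D[yw]$ are at least $\theta$, and $2\eta/\theta=g/10$. Hence $D[xw]/D[yw]$ is within a factor $(1+g/10)/(1-g/10)<b$ of $r$. A difference of two levels is less than 1 away from the corresponding difference of logarithms. So the integer $\ell(yw)-\ell(xw)-o$ has absolute value less than 3.

Next,

$$D[xw]\,(D_{xw}[z]-D_{yw}[z])=(D[xwz]-rD[ywz])+(rD[yw]-D[xw])\,D_{yw}[z].$$

This gives $d(D_{xw},D_{yw})\le4\eta(1+r)/D[xw]\le4\eta(1/D[xw]+b/D[yw])$, so the nodes are 5-close.

The first claim follows by induction on $|w|$. Suppose that it holds for $w$ and that $xw\sigma$ is live on $R$. By the definition of a match, $yw$ has a live successor $yw\sigma'$ on $R'$. Both $D_{xw}[\sigma]$ and $D_{yw}[\sigma']$ exceed $2/3$, while $d(D_{xw},D_{yw})\le10\eta/\theta<1/3$. Therefore $\sigma=\sigma'$. ∎

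**Lemma 4.** *The offsets of any two matches of $(R,R')$ differ by at most 6.*

*Proof.* Let $x$ be the last live node of $R$. Applying Lemma 3 to the two matches gives live nodes $y_1,y_2$ of $R'$, each 5-close to $x$. The difference $\ell(y_i)-\ell(x)$ is within 2 of the offset of the $i$th match, so it is at most $U+4$. Hence $D[y_i]\le b^{U+5}D[x]\le2D[x]$, and

$$d(D_{y_1},D_{y_2})\le5\eta\left(\frac2{D[x]}+\frac1{D[y_1]}+\frac1{D[y_2]}\right)\le15\eta\left(\frac1{D[y_1]}+\frac1{D[y_2]}\right).$$

If the levels of $y_1$ and $y_2$ differed by 3 or more, $R'$ would have been cut at or before the later of them. So they differ by at most 2, and the offsets differ by at most $2+2+2$. ∎

We now construct the bonuses. The numbers $Z$ leave few open arcs out of each ray, and the numbers $Y$ then give those arcs the required margin.

**Lemma 5.** *Bonuses as required in Stage 3 exist and can be computed in deterministic polynomial time.*

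*Proof.* Let $K$ be the number of rays. If $x$ and $y$ are first nodes of rays and $x$ is a proper prefix of $y$, then $D[y]\le\frac23D[x]$. So the first nodes with probability in an interval $[t,3t/2)$ form a prefix-free set, and there are at most $1/t$ of them. Summing over $t=(3/2)^i\theta$ gives $K\le3/\theta\le1/\eta$.

*Choice of $Z$.* For the moment, let the $Z(R)$ be independent nonnegative integers with $\Pr[Z(R)\ge k]=2^{-k}$. For an arc $a$, let $f(a)$ be $0$ if $a$ is decisive, $4/3$ if it is tied, and $1$ otherwise.

Fix $Z(R)$ and consider an arc $a$ from $R$ to $R'$. For some integer $k$, it is decisive exactly when $Z(R')\ge k$, and tied exactly when $Z(R')\in\{k-2,k-1\}$. So it is at most three times as likely to be tied as to be decisive. Hence $f(a)$ has conditional mean at most 1, with equality if $k\ge2$.

Let $X_a$ be the product of $f(a')$ over all arcs $a'$ out of $R$ that start at or before the start of $a$. These arcs lead to distinct rays, so the factors are independent given $Z(R)$. Therefore $E[X_a]\le1$. Also $E[(4/3)^{Z(R)}]=3/2$. It follows that

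$$X=\sum_aX_a+\sum_R(4/3)^{Z(R)}$$

has mean at most $K(K-1)+3K/2\le2K^2\le(4/3)^\Delta$.

Take an outcome with $X\le(4/3)^\Delta$. Then every $Z(R)$ is at most $\Delta$. Suppose that $j\ge1$ open arcs leave $R$, and let $a$ be one with the latest start. No factor of $X_a$ is zero, and at least $j$ factors equal $4/3$. Hence $j\le\Delta$.

Such an outcome is found by the method of conditional expectations. We fix the $Z(R)$ one at a time, each to the value in $\{0,\dots,\Delta\}$ that minimizes the conditional mean of $X$. Some nonnegative value does not increase this mean, and that value is at most $\Delta$ because $X\ge(4/3)^{Z(R)}$.

The conditional means can be computed exactly. For an arc $a$ out of $R$, the mean of $X_a$ given $Z(R)$ is a product of explicit rationals. If $Z(R)\ge2\Delta+5$, then $k\ge\Delta+4$ for every arc out of $R$, and each factor has mean 1 whether or not the other endpoint has been fixed. So only $O(\Delta)$ values of $Z(R)$ need separate treatment.

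*Choice of $Y$.* Any $j$ rays span at most $\Delta j$ open arcs, so one of them is incident to at most $2\Delta$ of these arcs. By repeatedly removing such a ray, we order the rays so that each is joined to earlier ones by at most $2\Delta$ open arcs. We choose the $Y(R)$ in this order. Each of those arcs forbids at most 17 values, namely the ones that put its margin in $[-8,8]$. One of the $34\Delta+1$ values remains. ∎

**Lemma 6.** *If $A$ is a PDFA with $d(A,D)\le\eta$, then distinct kept nodes lead to distinct states of $A$.*

*Proof.* Every node $x$ has $A[x]\ge\theta-\eta>0$, so it leads to a state of $A$. Suppose that distinct kept nodes $x$ and $y$ lead to the same state.

Assume first that they lie on one ray, say $y=xw$. With $\rho_1=A[y]/A[x]$ we have $A[xw^kz]=\rho_1^kA[xz]$. Hence $|D[xw^kz]-\rho_1^kD[xz]|\le2\eta$ for all $k$ and $z$. Rounding $\rho_1$ down to a multiple of $\eta/M$ changes $\rho_1^k$ by at most $\eta$ for $k\le M$. So `Test_Return`$(x,y)$ does not answer "no", and $y$ is not live. This is a contradiction.

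Assume now that $x\in R$ and $y\in R'$ with $R\ne R'$. Since $A_x=A_y$, Lemma 2 shows that $x$ and $y$ are 2-close. Neither has a pointer, so $|p(y)-p(x)|\le2$, and consequently $|\ell(y)-\ell(x)|\le U+2$. After exchanging the names if necessary, $(x,y)$ is a match of $(R,R')$. The arc $R\to R'$ therefore exists and starts at or before $x$.

By Lemma 4, the margin of this arc is within 6 of $p(y)-p(x)$, so its absolute value is at most 8. The arc must then be tied but not open. Hence some decisive arc out of $R$ starts at or before $x$. Apply Lemma 3 to the match that defines this decisive arc. It gives a live node $y'$, 5-close to $x$, with $p(y')-p(x)\ge9-2$. Then $x$ has a pointer, again a contradiction. ∎

We turn to requirement (2), beginning with the distributions attached to the rays.

**Lemma 7.** *Every ray $R$ has the following properties.*

*(a) $d(G_R,D)\le6\eta$, and $G_R[x]=D[x]$ for the first node $x$ of $R$.*

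*(b) If $R$ has a periodic cut at $v$ with return node $u$, then $(G_R)_v=(G_R)_u$.*

*(c) If $x$ is live on $R$, $\sigma\in\Sigma$, and $x\sigma$ is not on $R$, there is a $\kappa\in(0,1]$ such that $G_R[x\sigma z]=\kappa D[x\sigma z]$ for all probes $z$.*

*Proof.* There is nothing to prove unless $R$ has a periodic cut, say at $v=uw$. By construction $\Pi[wz]=\rho\,\Pi[z]$ for every probe $z$, and $\rho>0$ because $D[v]>3\eta$. This gives (b).

The test with $k=1$ and $z=\lambda$ gives $D[u]\,|\rho-\rho_0|\le3\eta$. Let $z$ be a probe that does not begin with $w$. Then $\Pi[z]-D_u[z]$ equals $\nu[z]-\nu_0[z]$, plus $\rho-\rho_0$ if $z$ is a prefix of $w$. These two terms have opposite signs, and each has absolute value at most $|\rho-\rho_0|$. Therefore

$$|G_R[uw^kz]-D[uw^kz]|\le\rho^kD[u]\,|\Pi[z]-D_u[z]|+|\rho^kD[uz]-D[uw^kz]|\le6\eta.$$

This covers all probes that begin with $u$. The other probes, and $u$ itself, have the same probability under $G_R$ and $D$. This proves (a).

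For (c), if $x$ is a proper prefix of $u$, take $\kappa=1$. Otherwise $x\sigma=us$, where $1\le|s|\le|w|$ and $s$ is not a prefix of $w$. A string beginning with $s$ is then nonempty and does not begin with $w$. On such strings $\Pi=\kappa D_u$, with $\kappa=1$ if $\rho\le\rho_0$ and $\kappa=(1-\rho)/(1-\rho_0)$ otherwise. ∎

**Lemma 8.** *The output satisfies $d(H,D)\le12\theta$.*

*Proof.* For a node $x$ of ray $R$, write $W(x)=G_R[x]$ and $F_x=(G_R)_x$. By Lemma 7(a), $|W(x)-D[x]|\le6\eta\le0.3\,g\,D[x]$. Together with Lemma 2, this gives

$$b^{-1/2}\le\frac{W(x)}{D[x]}\le b^{1/2},\qquad d(F_x,D_x)\le\frac{12\eta}{D[x]}.\tag{I}$$

Fix a probe $z$, and let $H_0[z]$ be the product of the probabilities of $H_0$ along $z$. We simulate $H_0$ on $z$, following the pointers one at a time. The simulation holds a node $x$, the unread part $s$ of $z$, and the probability $h$ that $H_0$ gives to the part already read. We track the value

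$$V=h\,F_x[s].$$

Initially $x=\lambda$, $s=z$ and $h=1$, so $|V-D[z]|\le6\eta$.

*The moves.* If $x$ has a pointer, we follow it, leaving $h$ and $s$ unchanged. We call this a *jump*. Otherwise $x$ is kept and is the current state of $H_0$. If $s$ is $\lambda$ or $\xi$, we stop, and then $V=H_0[z]$. If $s=\sigma s'$ with $\sigma\in\Sigma$, put $h'=h\,\gamma(x,\sigma)$ and distinguish three cases.

- *Ray move.* If $x\sigma$ is on the ray of $x$, we go to $x\sigma$, or to its return node if $x\sigma$ is a periodic cut node. We continue with $h'$ and $s'$. By the definition of $\gamma$ and Lemma 7(b), $V$ is unchanged and $h/W(x)$ does not increase.
- *Side move.* If $x\sigma$ is the first node of another ray, we go there and continue with $h'$ and $s'$. By Lemma 7(a) and (c), $h/W(x)$ does not increase, and $V$ changes from $h'D_{x\sigma}[s']$ to $h'F_{x\sigma}[s']$. The edge is not heavy, so $h'\le\frac23b^{1/2}h\le\frac34h$.
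- *Exit.* If $x\sigma$ is not a node, we stop.

We also stop immediately after the $\Delta$th side move.

*A bound on $h$.* Consider $\psi=h/(W(x)\,b^{J(x)})$, which is at most 1 initially. A ray move does not increase $\psi$. A side move multiplies it by at most $b^U$. By (I), $\log_b(W(x)b^{J(x)})$ lies between $p(x)-1/2$ and $p(x)+3/2$. A jump raises $p$ by at least 3, so it divides $\psi$ by at least $b$. Since $b^{(\Delta+1)U}\le e$, at any moment after $j$ jumps we have

$$\frac h{W(x)}\le e\,b^{-j},\qquad\frac h{D[x]}\le3\,b^{-j}.\tag{II}$$

*The total error.* Consider a jump from $x$ to $y$ that is preceded by $j$ jumps. The nodes are 15-close, so by (I) and (II) it changes $V$ by at most

$$h\,d(F_x,F_y)\le27\eta\left(\frac h{D[x]}+\frac h{D[y]}\right)\le162\,\eta\,b^{-j}.$$

All jumps together change $V$ by at most $162\eta b/g\le163\eta/g$. Each side move changes it by at most $12\eta h'/D[x\sigma]\le36\eta$.

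At an exit, both $V$ and $H_0[z]$ lie in $[0,h']$. Lemma 7(c) and (II) give $h'\le hD[x\sigma]/W(x)\le3\theta$. After $\Delta$ side moves, both lie in $[0,h]$, and $h\le(3/4)^\Delta\le\eta$. So in every case the final value of $V$ is within $3\theta=60\eta/g$ of $H_0[z]$. Adding up,

$$|H_0[z]-D[z]|\le223\eta/g+(36\Delta+6)\eta.$$

Passing from $H_0$ to $H$ changes each factor by at most $\eta/M$. For probes of length at most $M$, it therefore adds at most $\eta$ to the error. As $36\Delta+7\le1/g$, the error on these probes is at most $224\eta/g\le12\theta$. A longer probe $z$ has a prefix $z'\in\Sigma^M$. Then $D[z]=D[z']=0$ and $H[z]\le H[z']\le12\theta$. ∎

Every node is a prefix of a sample string, and every test above is a computation with rationals of polynomial size. Lemmas 5, 6 and 8 thus give the main theorem.

**Theorem 9.** *`Fold` is deterministic and runs in time polynomial in the size of $S$ and $1/\eta$. Its output $H$ satisfies $d(H,\hat S)=O(\eta\log^3(1/\eta))$, with an absolute implied constant. Moreover, $H$ has no more states than any PDFA $A$ with $d(A,\hat S)\le\eta$.*

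To pass from the sample to its source we use the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [13]. It states that the empirical distribution function of $N$ independent draws of a real variable is uniformly within $t$ of the true one, except with probability at most $2e^{-2Nt^2}$.

**Theorem 10.** *Let $P$ be any distribution on $\Sigma^\star$, and let $S$ consist of $N\ge8\eta^{-2}\ln(2/\delta)$ independent examples from $P$. With probability at least $1-\delta$, both of the following hold.*

*(a) The output of `Fold` is within $O(\eta\log^3(1/\eta))$ of $P$, and has no more states than any PDFA within $\eta/2$ of $P$.*

*(b) For every $n$, one can compute in polynomial time a PDFA with at most $n$ states within $O(\alpha\log^3(2/\alpha))$ of $P$. Here $\alpha=\eta+\inf_Ad(A,P)$, where $A$ ranges over PDFA with at most $n$ states.*

*Proof.* The set $\Sigma^\star$ is countable, so its lexicographic order embeds in the reals. Each probe defines an interval of this order. The inequality above, with $t=\eta/4$, gives $d(\hat S,P)\le\eta/2$ with probability at least $1-\delta$. Part (a) now follows from Theorem 9 and the triangle inequality.

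For (b), run `Fold` with tolerances $\eta,2\eta,4\eta,\dots$ and return the first output with at most $n$ states. If the tolerance passes $1/2$, return any one-state PDFA. Some PDFA with at most $n$ states is within $\alpha$ of $\hat S$. So the search ends at a tolerance of at most $2\alpha$, and Theorem 9 gives the bound. ∎

In particular, suppose that $P$ is generated by a PDFA. Then $O(\epsilon^{-2}\log^6(1/\epsilon)\log(1/\delta))$ examples yield a hypothesis within $\epsilon$ of $P$ that has no more states than the target. Since $\sum_x|H(x)-P(x)|^p\le2\,d(H,P)^{p-1}$, the same algorithm is a polynomial-time proper learner in $L_p$ for each fixed $p>1$.

The two guarantees also recover the structure when it is visible. Suppose that the states of the target are at mutual distance at least $\mu$, that each is reached by a prefix of probability at least $\omega$, and that $\epsilon<\omega\mu/4$. By Lemma 2, two such prefixes that reach one state of $H$ reach one state of the target. As $H$ has no more states than the target, this defines a bijection between their states. The bijection respects every transition that ends a prefix of probability at least $\omega$.

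## 5 Hardness of Better Approximation

The loss in Theorem 9 cannot be reduced below a factor of 2, even at the price of many more states. We reduce from graph coloring, as is usual for minimum consistent automata [16]. Zuckerman [21] proved that, for every $\beta>0$, it is NP-hard to approximate the chromatic number of an $r$-vertex graph within a factor $r^{1-\beta}$. In the next theorem the alphabet is part of the input.

**Theorem 11.** *Fix $c<2$ and $k\ge1$. Suppose that we are given $S$, $\eta$ and $n$ such that some $n$-state PDFA is within $\eta$ of $\hat S$. Unless* P = NP, *no algorithm polynomial in $n$, $1/\eta$ and the size of $S$ always finds a PDFA with at most $n^k$ states within $c\eta$ of $\hat S$.*

*Proof.* Take a graph with $r$ vertices, $m\ge1$ edges and chromatic number $\chi$, and orient its edges arbitrarily. Let $s(i,e)$ be $1$ if vertex $i$ is the tail of edge $e$, $-1$ if it is the head, and $0$ otherwise. The alphabet consists of the vertices, the edges and the two signs. For all $i$ and $e$, the sample contains $1+s(i,e)$ copies of $ie{+}$ and $1-s(i,e)$ copies of $ie{-}$. Thus $|S|=2rm$. Put $\eta=1/(2|S|)$.

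An optimal coloring gives a PDFA with $\chi+5$ states:

- The initial state emits a uniform vertex and moves to a state for its color.
- A color state emits a uniform edge $e$ and moves to one of three states $t\in\{-1,0,1\}$. If an endpoint $j$ of $e$ has this color, then $t=s(j,e)$. Otherwise $t=0$.
- State $t$ emits $\pm$ with probability $(1\pm t/2)/2$ and moves to a last state, which stops.

Prefixes of length at most two get their exact probabilities, and every other probe has error at most $\eta$.

Conversely, let $d(H,\hat S)<2\eta=1/|S|$. Every vertex has positive probability as a prefix under $H$, so it leads to a state. For an edge $e$ from $i$ to $j$,

$$H[ie{+}]>1/|S|>H[ie{-}],\qquad H[je{-}]>1/|S|>H[je{+}].$$

Hence $i$ and $j$ lead to different states, and the states of $H$ define a proper coloring.

Run the supposed algorithm, within its time bound, for every $n\le r+5$. Keep the best proper coloring found, counting the trivial one with $r$ colors. It uses at most $\min\{r,(6\chi)^k\}\le6\chi\,r^{1-1/k}$ colors. By Zuckerman's theorem, P = NP. ∎

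## 6 Conclusions

When the prefix distance measures the error, PDFA can be learned properly from a sample whose size depends only on the accuracy and the confidence. The guarantee holds for every sample size and every source. With probability $1-\delta$, the number of states returned is also a lower bound on the size of any PDFA that generates the source.

The best loss factor achievable in polynomial time lies between 2 and $O(\log^3(1/\eta))$, unless P = NP. We do not know whether a constant is possible. It also remains open whether the constants can be reduced enough to apply to data sets like the one in [8].
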